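\documentclass{elsarticle}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Qq}{\mathbb{Q}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}
\begin{frontmatter}

\title{Near-minimal constraint relaxation over all causal policies in quasi-polynomial time, for linear systems with independent log-concave disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a linear system whose inputs and states must lie in a bounded convex set, jointly over a finite horizon, with probability at least $1-\epsilon$, where $\epsilon\le1/2$. The disturbance vectors are independent over time and have arbitrary log-concave densities, whose Gaussian tilts can be sampled. Whenever some causal policy, however nonlinear, meets the requirement, our randomized algorithm returns with high confidence a policy that meets it at the same probability level for the set enlarged by a fraction $\delta$ of its radius. Designing and running the policy take $\exp((\ln n/(\epsilon\delta))^{C})$ operations, where $n$ bounds the horizon and all dimensions and $C$ is an absolute constant. For fixed $\epsilon$ and $\delta$ this is quasi-polynomial, with no stability or conditioning assumption. In particular, the smallest feasible scaling of norm constraints can be approximated within any fixed factor above one. A quadratic cost can be included as a bound that holds together with the constraints; expected costs are not covered. Two examples show that affine feedback can lose a factor of order $\sqrt{\ln n}$, and that the task is NP-hard without log-concavity.
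\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper asks by how much the constraints of a stochastic control problem must be relaxed to make it feasible, and how hard that amount is to compute. We consider the system
\begin{equation}\label{eq:sys}
x_t=Ax_{t-1}+Bu_{t-1}+B_ww_t,\qquad t=1,\dots,M,
\end{equation}
with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$, $w_t\in\mathbb R^{n_w}$ and $x_0$ given. The state is measured and $B_w$ has full column rank, so $w_t$ is known at time $t$. A \emph{causal policy} chooses $u_t$ as a measurable function of $w_1,\dots,w_t$ and, possibly, of private random numbers. The constrained quantities form a vector $y$, an affine function of the states and inputs over the horizon, and the requirement is
\begin{equation}\label{eq:cc}
\Pp\{y\in\cY\}\ge1-\epsilon,
\end{equation}
where $\cY$ is compact and convex.

Depending on $x_0$, \eqref{eq:cc} may be infeasible. Deori, Garatti and Prandini \cite{DGP} proposed a cascade of two programs to deal with this. The first finds the smallest relaxation of the constraints, and the second minimizes the control cost under that relaxation. They solve the cascade over affine feedback policies with sampled constraints, for any disturbance law, and prove that the outcome satisfies the relaxed constraint with high confidence.

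The purpose of the cascade is to relax only when necessary and by as little as possible, and their theorem leaves this open. The sampled constraints can be tighter than \eqref{eq:cc}, and affine policies can be weaker than causal ones. The second loss alone is unbounded (Section~\ref{sec:examples}). Dynamic programming removes both losses, but on a grid it is exponential in the state dimension, and on a scenario tree it is exponential in the horizon.

We show that neither exponential is necessary when the $w_t$ are independent and log-concave and a small tolerance on $\cY$ is accepted. Theorem~\ref{th:main} gives an algorithm that competes with every causal policy and is quasi-polynomial in the horizon and the dimensions together, for fixed tolerance and fixed $\epsilon$. The probability level is not relaxed. Gaussian, uniform, Laplace and truncated Gaussian disturbances are all covered, and the components of each $w_t$ may be dependent.

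The difficulty is that the probability in \eqref{eq:cc} is not a concave function of the policy. The negative logarithm of a smoothed version of it is the minimum, over laws of the disturbance, of a relative entropy plus a convex penalty. For log-concave disturbances this entropy is convex along optimal transport. Transport maps are out of computational reach in high dimension, and the algorithm never computes one. It uses two operations on policies that need only simulation. Transport enters in the proof, where it shows that a mixture of the two operations contracts the gap to the \emph{global} optimum.

This is a complexity result. The exponent is large and we do not propose the scheme for online use.

\subsection{Paper structure}

Related work and notation follow in Sections~\ref{sec:bib} and~\ref{sec:notation}. Section~\ref{sec:relax} gives the assumptions and the relaxation problem. Section~\ref{sec:scheme} describes the scheme and states its guarantees, which are proved in Section~\ref{sec:proof}. Section~\ref{sec:examples} contains two examples.

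\subsection{Bibliographical remarks}\label{sec:bib}

Affine disturbance feedback \cite{GKM} is the usual route to tractability. It is combined with the scenario approach \cite{CG} in \cite{DGP}, and with Boole's inequality and optimized risk allocation in \cite{BL}. These methods certify the policy they return, but do not compare it with the best causal one.

The largest achievable probability in \eqref{eq:cc} is the subject of stochastic reachability, where it is characterized by dynamic programming \cite{APLS}. The closest structural result is due to Vinod and Oishi \cite{VO}: for linear systems with convex constraints and log-concave disturbances, the value functions are log-concave. Scalable methods give lower bounds, for instance through open-loop inputs \cite{VO} or polynomial certificates \cite{MLL}. We know of no earlier algorithm for general log-concave disturbances that approaches the optimum at a cost subexponential in both horizon and dimension.

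In convex multistage programming, cutting-plane methods suit few states and stochastic approximation suits few stages \cite{LS}. Zhang and Jaillet \cite{ZJ} and Cetin, Chen and Goldberg \cite{CCG} avoid both restrictions by evaluating each gradient iterate through simulation of the previous one. We borrow that recursion. Their objectives are convex expectations and their error is proportional to the horizon, so their results do not apply to \eqref{eq:cc}.

Other ingredients also have precedents. Reweighting trajectories by their reward goes back at least to \cite{DH}. Adding Gaussian noise and then sampling backwards is the proximal sampler \cite{LST}. Rule \eqref{eq:greedy} below adapts greedy load balancing in $\ell_q$ norms \cite{AAG} to martingale square functions; see \cite{FRS} for related uses of martingale inequalities. The proof of Property~1 starts with the argument of Otto and Villani \cite{OV}.

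\subsection{Compact notation}\label{sec:notation}

Stacking inputs and disturbances gives
\begin{equation}\label{eq:y}
y=c+Gu+Hw=c+\sum_{t=0}^{M-1}G_tu_t+\sum_{t=1}^MH_tw_t .
\end{equation}
Let $\cG_t$ be the sum of the ranges of $G_t,\dots,G_{M-1}$, with $\cG_M=\{0\}$. These are the changes of $y$ still available at time $t$. Let $\Pi_t$ be the orthogonal projection onto $\cG_t^\perp$.

The vector $y$ is split into blocks $y_1,\dots,y_p$, and $H^i$ is the $i$th block row of $H$. We write $|\cdot|$ for the Euclidean norm, and
\[
|y|_r=\Big(\sum_i|y_i|^r\Big)^{1/r},\qquad |y|_\infty=\max_i|y_i|.
\]
The corresponding distances are $\dist_r$ and $\dist_\infty$. Set
\[
n=M+n_x+n_u+n_w+\dim y,\qquad q=2\lceil\ln n\rceil+2,\qquad q'=q/(q-1),
\]
so that $p^{1/q}\le2$. For a random vector, $\|y\|=(\E|y|_q^q)^{1/q}$ and $\|y\|_2=(\E|y|^2)^{1/2}$. Relative entropy is $\KL$ and the quadratic Wasserstein distance is $W_2$. The letter $C$ denotes absolute constants.

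\section{Problem relaxation over causal policies}\label{sec:relax}

After a translation and a scaling, $\cY\subseteq\{|y|_\infty\le1\}$.

\begin{assumption}\label{as:law}
The vectors $w_1,\dots,w_M$ are independent. Each has a log-concave density $\mu_t$, with known mean and covariance.
\end{assumption}

By changing $c$ and $H$ we take each $w_t$ to be isotropic, that is, with zero mean and identity covariance. Only \eqref{eq:y} is used below. Time-varying systems are therefore covered, as are disturbances obtained by linear filtering of measured independent innovations.

\begin{assumption}\label{as:model}
Computation is in real arithmetic. Each of the following counts as polynomially many operations: solving a convex program of polynomial size, possibly constrained to $\cY$; drawing a uniform or Gaussian number; and drawing from $\mu_t$ or from a density proportional to $\mu_t(w)\exp(-|w-z|^2/2\sigma^2)$.
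\end{assumption}

The last densities are log-concave. When $\mu_t$ can be evaluated, standard samplers provide such draws up to a small error in total variation \cite{LV}. We treat the draws as exact and do not analyze finite precision.

For norm constraints $|y_i|\le1$, the first step of the cascade in \cite{DGP}, posed over all causal policies, is
\begin{equation}\label{eq:cascade}
\min_{h\ge0,\ \text{causal policy}}L(h)\quad\text{subject to: }\ \Pp\{|y_i|\le1+h_i,\ i=1,\dots,p\}\ge1-\epsilon,
\end{equation}
with $L$ convex. Its version with a common bound on all blocks is
\begin{equation}\label{eq:Ro}
R^\circ=\inf\big\{R:\ \Pp\{|y|_\infty\le R\}\ge1-\epsilon\text{ for some causal policy}\big\}.
\end{equation}
A bound $\bar J$ on a positive semidefinite quadratic cost is one more block of $y$. We take the second step of the cascade to be the minimization of $\bar J$. This differs from \cite{DGP}, where the typical cost is an expectation. Each of these problems reduces to feasibility questions of the form \eqref{eq:cc}.

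\section{Simulation-based resolution scheme}\label{sec:scheme}

The parameters $\Lambda_0,\gamma,\sigma,\alpha,\lambda,S,N,K$ are specified in Section~\ref{sec:proof}.

\smallskip\noindent\emph{Affine compensation.} First minimize $\max_i\E|y_i|^2$ over affine causal policies, which is a convex program. If the value exceeds $\Lambda_0^2$, report failure. Otherwise absorb the minimizer into $c$ and $H$. This does not change the set of achievable outputs, and from now on
\begin{equation}\label{eq:base}
|c_i|^2+\|H^i\|_F^2\le\Lambda_0^2,\qquad i=1,\dots,p.
\end{equation}

\noindent\emph{Virtual policies.} Let $X_t=w_t+\sigma\xi_t$, where the $\xi_t$ are independent standard Gaussian vectors. A \emph{virtual policy} $\pi$ reads only the $X_t$ and independent seeds $r_t$. Its record is $Z_0=r_0$ and $Z_t=(X_t,r_t)$, and $u_t$ is a function of $Z_{\le t}$. Its output is $y=c+Gu+HX$. On the real system the controller generates $\xi$ itself, and the real output is $y-\sigma H\xi$. Define
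\[
\psi(y)=\frac\gamma2\dist_q(y,\cY)^2,\qquad V(\pi)=-\ln\E\,e^{-\psi(y)},\qquad g=\nabla\psi(y).
\]
Let $\Pp$ be the law of $(w,\xi,r)$, and let $\Qq$ have density $e^{V(\pi)-\psi(y)}$ with respect to $\Pp$. We can draw from $\Qq$ conditionally on $Z_{<t}$, or on $(Z_{<t},w_t)$, by rejection: simulate the rest of the run under $\Pp$ and accept it with probability $e^{-\psi(y)}$.

\smallskip\noindent\emph{Two operations.} Each operation builds a new virtual policy from $\pi$. Call its readings $X'_t$. On reading $X'_t$, it draws a vector from the conditional law of $w_t$ given $w_t+\sigma\xi_t=X'_t$. We keep the symbol $w_t$ for this draw, since its joint law with $X'_t$ is the same. The new policy then builds a record $Z_t$ and feeds it to $\pi$.

\begin{itemize}
\item \emph{Imitation} draws $Z_0$ from $\Qq$ and $Z_t$ from $\Qq(\cdot\mid Z_{<t},w_t)$. It applies the inputs that $\pi$ chooses for this record.

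\item \emph{Shift} estimates
\begin{equation}\label{eq:m}
m_t=\E_\Qq[\xi_t+\sigma H_t^Tg\mid Z_{<t},w_t]
\end{equation}
by the mean $\hat m_t$ of $S$ conditional draws. It sets $a_t=-\hat m_t/2$ and $X_t=X'_t-\sigma a_t$, and uses fresh seeds $r_t$. It applies the inputs that $\pi$ chooses, corrected so that $Gu$ changes by $\alpha d$, with $d=\sum_{t=0}^{M-1}D_t$ defined next.
\end{itemize}

Let $\hat e_0$ be the mean of $g$ over $S$ draws from $\Qq(\cdot\mid Z_0)$. For $t\ge1$, draw a twin $Z'_t$ from $\Qq(\cdot\mid Z_{<t})$. Average $g$ over $S$ draws given $(Z_{<t},Z_t)$, and over $S$ draws given $(Z_{<t},Z'_t)$. Let $\hat e_t$ be half of the first mean minus half of the second. Write $[D]^2=(|D_i|^2)_{i\le p}$ and $\Phi(v)=\sum_iv_i^{q/2}$. Starting from $v_{-1}=0$, set
\begin{equation}\label{eq:greedy}
D_t=\arg\min_{D\in\cG_t}\big\{\ip{\hat e_t}{D}+\lambda\Phi(v_{t-1}+[D]^2)\big\},\qquad v_t=v_{t-1}+[D_t]^2 .
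\end{equation}
The program is strictly convex and coercive. Since $D_t\in\cG_t$ is known at time $t$, the correction is causal.

\smallskip\noindent\emph{Iteration.} Let $\pi_0$ apply $u=0$. At time $0$, the policy $\pi_{k+1}$ chooses the imitation of $\pi_k$ with probability $\alpha/(1+\alpha)$, and the shift of $\pi_k$ otherwise. If it needs more than $N$ simulations of $\pi_k$, it aborts and applies zero input from then on. Finally, the seed $r_0$ of $\pi_K$ is fixed by a Monte Carlo test, and failure is reported if no tested seed passes.

\subsection{Guarantees of the scheme}

\begin{theorem}\label{th:main}
Let Assumptions~\ref{as:law} and~\ref{as:model} hold, let $\cY\subseteq\{|y|_\infty\le1\}$ be nonempty, compact and convex, and let $\epsilon,\delta,\beta\in(0,1/2]$. The scheme either reports failure or returns a randomized causal policy with deterministic $u_0$. With confidence at least $1-\beta$:
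\begin{itemize}
\item[(i)] a returned policy satisfies $\Pp\{\dist_\infty(y,\cY)\le\delta\}\ge1-\epsilon$;
\item[(ii)] if some causal policy satisfies $\Pp\{y\in\cY\}\ge1-\epsilon$, a policy is returned.
\end{itemize}
One run of the policy takes at most $T=\exp\big((\ln n/(\epsilon\delta))^C\big)$ operations, and the design takes at most $T\ln^2(2/\beta)$.
\end{theorem}

\emph{Proof:} see Section~\ref{sec:proof}.

\begin{corollary}\label{co:cascade}
Under the same assumptions, and with the same confidence and form of complexity bound, one can do the following.
\begin{itemize}
\item[(a)] Find a policy with $\Pp\{|y|_\infty\le(1+\delta)^2R^\circ\}\ge1-\epsilon$.
\item[(b)] Given a compact convex set $\mathcal H\subseteq[0,\bar h]^p$ containing a point feasible for \eqref{eq:cascade}, find $\hat h\in\mathcal H$ and a policy with
\[
\Pp\{|y_i|\le1+\hat h_i+3\delta(1+\bar h),\ i=1,\dots,p\}\ge1-\epsilon .
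\]
\end{itemize}
\end{corollary}

With $\mathcal H=\{0\}$, part (b) says that no relaxation beyond the tolerance is used when none is needed. Bisection on a bound for $L(h)$, and then on $\bar J$, carries out the two steps of the cascade up to that tolerance. The tolerance applies to every block, including those that constrain the inputs.

\section{Proof of Theorem \ref{th:main}}\label{sec:proof}

We use the following known results.

\begin{itemize}
\item[A.] For $\phi\ge0$, $-\ln\E e^{-\phi}=\min_{\Qq'}\{\KL(\Qq'\|\Pp)+\E_{\Qq'}\phi\}$. The minimizer has density proportional to $e^{-\phi}$.

\item[B.] Each $\mu_t$ satisfies $\mathrm{Var}(f)\le C_P\E|\nabla f|^2$ with $C_P=Cq$ \cite{Kl}. A scalar log-concave variable with standard deviation $s$ has density at most $1/s$ \cite{LV}. A seminorm $\mathcal N$ of a log-concave vector satisfies $(\E\mathcal N^r)^{1/r}\le Cr\,\E\mathcal N$ for $r\ge1$ \cite{Bo}.

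\item[C.] Let $\mu$ be log-concave and let $\nu=f\mu$, with $f$ smooth, positive and bounded and $I(\nu)=\int|\nabla\ln f|^2d\nu<\infty$. If $\mathsf T$ is the quadratic optimal transport map from $\nu$ to $\nu^*$, then
\begin{equation}\label{eq:tangent}
\KL(\nu^*\|\mu)\ge\KL(\nu\|\mu)+\int\ip{\nabla\ln f(w)}{\mathsf T(w)-w}\,d\nu(w).
\end{equation}
The Langevin flow of $\mu$ converges to $\mu$ and preserves upper bounds on densities relative to $\mu$. Along it, $\KL$ decreases at rate $I$ and the $W_2$-speed is at most $\sqrt I$. See \cite[Chs.~10--11]{AGS}. Optimal couplings can be chosen measurably in their marginals \cite[Ch.~5]{Vi}.

\item[D.] Over matrices $\Theta=[\Theta_1\cdots\Theta_M]$ with the range of $\Theta_t$ in $\cG_t$, the least operator norm of $H+\Theta$ is $\max_t\|\Pi_t[H_t\cdots H_M]\|_{\rm op}$. This is Arveson's distance formula \cite{Ar}.

\item[E.] For a martingale in Euclidean space with increments $\Delta_t$, the initial value included, the $L^q$ norms of $|\sum_t\Delta_t|$ and $(\sum_t|\Delta_t|^2)^{1/2}$ differ by a factor of at most $q$ \cite{Bu}.
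\end{itemize}

The Hessian of $\frac12|\cdot|_q^2$ is at most $(q-1)|d|_q^2$ in direction $d$. Since $\psi$ is convex and is a minimum of translates of $\frac\gamma2|\cdot|_q^2$, it is differentiable and
\begin{equation}\label{eq:smooth}
\psi(y+d)\le\psi(y)+\ip{\nabla\psi(y)}d+\tfrac{\gamma q}2|d|_q^2,\qquad|\nabla\psi|_{q'}=\sqrt{2\gamma\psi}.
\end{equation}

Until the final step we assume that a causal policy $u^*$ satisfies \eqref{eq:cc}. Fixing its private randomness, we take it to be deterministic. Let $\Qq^*$ be the law of $w$ conditioned on $y\in\cY$ under $u^*$, and let $\nu^*_t$ be its conditional law of $w_t$ given $w_{<t}$. With $\mathcal E=-\ln(1-\epsilon)$, the chain rule gives
\begin{equation}\label{eq:KLstar}
\sum_t\E_{\Qq^*}\KL(\nu_t^*\|\mu_t)\le\mathcal E .
\end{equation}
Two preliminary properties hold.

\begin{itemize}
\item[1.] Let $\Qq$ have density $\phi/\E\phi$ with respect to $\Pp$, where $0\le\phi\le1$ and $\E\phi\ge e^{-b}$. Let $\nu_t$ be the law of $w_t$ under $\Qq$ given all variables before time $t$. Then
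\[
\sum_t\E_\Qq W_2^2(\nu_t,\mu_t)\le8C_P(b+2)^2 .
\]
\item[2.] Some affine causal policy has $\max_i\E|y_i|^2\le\Lambda_0^2$, where $\Lambda_0=1+4\sqrt{72C_P}$.
\end{itemize}

\noindent{\it Proof of Property 1}

\smallskip
Consider first one law $\nu=f\mu_t$ with $f\le e^\ell$. The elementary inequality $x\ln x-x+1\le(2+\max\{\ln x,0\})(\sqrt x-1)^2$ and fact B give
\[
\KL(\nu\|\mu_t)\le(2+\ell)\int(\sqrt f-1)^2d\mu_t\le2(2+\ell)\mathrm{Var}_{\mu_t}(\sqrt f)\le k I(\nu),
\]
where $k=(2+\ell)C_P/2$. This holds along the whole Langevin flow from $\nu$. Its speed is therefore at most $\sqrt k\,I/\sqrt{\KL}$, which is the rate of decrease of $2\sqrt{k\,\KL}$. Integrating,
\begin{equation}\label{eq:T2}
W_2^2(\nu,\mu_t)\le2C_P(2+\ell)\KL(\nu\|\mu_t).
\end{equation}

Let $\mathcal F_t$ contain all variables up to time $t$. Put $\ell_t=-\ln\E[\phi\mid\mathcal F_t]\ge0$ and $k_t=\KL(\nu_t\|\mu_t)$. The density of $\nu_t$ relative to $\mu_t$ is at most $e^{\ell_{t-1}}$, so $k_t\le\ell_{t-1}$. By data processing, $k_t\le\E_\Qq[\ell_{t-1}-\ell_t\mid\mathcal F_{t-1}]$, and hence
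\[
\E_\Qq\Big[\sum_{s\ge t}k_s\,\Big|\,\mathcal F_{t-1}\Big]\le\ell_{t-1}.
\]
Let $\ell^*=\max_t\ell_t$. Stopping when $\ell_t$ first exceeds $x$ gives $\Qq\{\ell^*>x\}\le e^{b-x}$, so $\|\ell^*\|_2\le b+2$ under $\Qq$. For $\Sigma=\sum_tk_t\le M\ell^*$ we obtain
\[
\E_\Qq\Sigma^2\le2\E_\Qq\sum_tk_t\ell_{t-1}\le2\|\ell^*\|_2\|\Sigma\|_2,
\]
so $\|\Sigma\|_2\le2(b+2)$. By \eqref{eq:T2}, the sum in Property~1 is at most $2C_P\|2+\ell^*\|_2\|\Sigma\|_2\le8C_P(b+2)^2$. \qed

\medskip\noindent{\it Proof of Property 2}

\smallskip
By the minimax theorem, it suffices to bound the least value of $\sum_i\omega_i\E|y_i|^2$ for each probability vector $\omega$. Multiply block $i$ by $\sqrt{\omega_i}$, and define $\cG_t$ and $\Pi_t$ for the scaled system. Then $u^*$ achieves $|y|\le1$ with probability at least $1/2$.

The vector $\Pi_ty$ is a function of $w_{<t}$ plus $\Pi_t[H_t\cdots H_M]w_{\ge t}$. Project it on a unit vector and condition on $w_{<t}$. The density bound in B gives $\|\Pi_t[H_t\cdots H_M]\|_{\rm op}\le4$. By D there is a $\Theta$ with $\Pi_t\Theta_t=0$ and $\|H+\Theta\|_{\rm op}\le4$.

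Define $w^*_t$ recursively as the image of $w_t$ under the optimal map from $\mu_t$ to $\nu^*_t(\cdot\mid w^*_{<t})$. Then $w^*\sim\Qq^*$, and the output $y^*$ of $u^*$ at $w^*$ has $|y^*|\le1$. Property~1 with $b=1$ gives $\E|w^*-w|^2\le72C_P$. Therefore
\[
y'=y^*-(H+\Theta)(w^*-w)=c+Hw+d',\qquad d'=Gu^*(w^*)-\Theta(w^*-w),
\]
satisfies $\|y'\|_2\le\Lambda_0$. Moreover $d'\in\cG_0$, and $\Pi_td'$ depends only on $w_{<t}$, so $\E[d'w_t^T]$ has range in $\cG_t$. The $L^2$ projection of $y'$ onto affine functions of $w$ is thus the output of an affine causal policy, and its norm is no larger. \qed

\medskip
So the affine compensation succeeds and \eqref{eq:base} holds. Let $\tau=q/(\epsilon\delta)$, and call a number \emph{moderate} if it is at most $\tau^C$.

By \eqref{eq:base} and B, for every $\sigma\in[0,1]$,
\begin{equation}\label{eq:Vbar}
\E\,\psi(c+H(w+\sigma\xi))\le\bar V:=C\gamma q^3 .
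\end{equation}
In particular $V(\pi_0)\le\bar V$, by Jensen's inequality. Set $\eta=\epsilon^2/(4\bar V)$. Take $\gamma=C\tau^3$, with a constant large enough that $\bar V\ge1$ and
\begin{equation}\label{eq:gamma}
e^{-\gamma\delta^2/8}\le\eta/16 .
\end{equation}

Fix a virtual policy $\pi$ with $V(\pi)\le\bar V$. Its law $\Qq$ has density at most $e^{\bar V-\psi}$, so $\Qq\{\psi>x\}\le e^{\bar V-x}$. Also, norms in $L^r(\Qq)$ with $r=q+\bar V$ are at most $e$ times those in $L^r(\Pp)$. With B and \eqref{eq:smooth}, this shows that
\begin{equation}\label{eq:moments}
\|y\|,\quad\|Hw\|,\quad\|H\xi\|,\quad(\E|g|_{q'}^2)^{1/2}
\end{equation}
are moderate under $\Qq$, uniformly in $\pi$ and in $\sigma\le1$. The norms $\|Hw\|$ and $\|H\xi\|$ are also moderate under $\Pp$, and so is $\|Hw\|$ under $\Qq^*$. Let $\Lambda\ge\Lambda_0$ be a moderate bound for all of these. We enlarge it once in the proof of Property~3, again independently of $\pi$ and $\sigma$.

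Unless stated otherwise, expectations are now under $\Qq$, extended by the auxiliary draws of Section~\ref{sec:scheme}. The density of $\Qq$ depends only on the record, and the stages are independent under $\Pp$. Hence
\begin{equation}\label{eq:ci}
\text{given $Z_{<t}$, the variables of times $\ge t$ are independent of $w_{<t}$.}
\end{equation}
Let $\nu_t$ be the law of $w_t$ given $Z_{<t}$, and let $\mathcal C=\sum_t\E\,\KL(\nu_t\|\mu_t)$. Call a random vector $d^*$ \emph{admissible} if the martingale $\E[d^*\mid Z_{\le t}]$ has its initial value $\Delta_0$ in $\cG_0$ and its increments $\Delta_t$ in $\cG_t$. Three further properties hold.

\begin{itemize}
\item[3.] There is an admissible $d^*$ with $\|d^*\|\le\Lambda$ such that, with $m$ as in \eqref{eq:m},
\[
\mathcal C+\E\psi(y)\le\mathcal E-\eta+\frac\Lambda\sigma\|m\|_2-\E\ip g{d^*}+\sigma\Lambda^2 .
\]
\item[4.] Let $\kappa\in(0,1)$, $W_0=2q\Lambda\sqrt{2q}$, $\lambda=\kappa/(2W_0^q)$ and $S\ge p(12M\Lambda W_0/\kappa)^2$. For every admissible $d^*$ with $\|d^*\|\le\Lambda$, rule \eqref{eq:greedy} gives
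\[
\E\ip gd\le\E\ip g{d^*}+\kappa,\qquad\|d\|\le\Lambda':=64q^5\Lambda^3/\kappa .
\]
\item[5.] There are parameters, independent of $k$, with $1/\sigma$, $1/\alpha$ and $\ln N$ moderate, such that $V(\pi_k)\le\bar V$ implies
\[
V(\pi_{k+1})\le\frac{V(\pi_k)+\alpha(\mathcal E-3\eta/4)}{1+\alpha}.
\]
\end{itemize}

\noindent{\it Proof of Property 3}

\smallskip
Define $w^*_t$ recursively as the image of $w_t$ under the optimal map from $\nu_t$ to $\nu_t^*(\cdot\mid w^*_{<t})$. Define $w_t^\circ$ as its image under the optimal map from $\nu_t$ to $\mu_t$. By \eqref{eq:ci}, $w^*\sim\Qq^*$ and $w^\circ\sim\prod_t\mu_t$. With $\theta=\epsilon/(2\bar V)$, put
\[
\bar w=(1-\theta)w^*+\theta w^\circ,\qquad\bar y=c+H\bar w+(1-\theta)Gu^*(w^*).
\]
Then $\bar y=(1-\theta)y^*+\theta(c+Hw^\circ)$ with $y^*\in\cY$. Convexity of the distance and \eqref{eq:Vbar} give $\E\psi(\bar y)\le\theta^2\bar V$. Since $\mathcal E\ge\epsilon$,
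\begin{equation}\label{eq:target}
(1-\theta)\mathcal E+\E\psi(\bar y)\le\mathcal E-\eta .
\end{equation}

The density $f_t$ of $\nu_t$ relative to $\mu_t$ is a Gaussian convolution of a bounded positive function, because the record sees $w_t$ only through $w_t+\sigma\xi_t$. Differentiating the Gaussian kernel gives
\[
\nabla\ln f_t(w_t)=\sigma^{-1}\E[\xi_t\mid Z_{<t},w_t],
\]
which is square integrable. Apply \eqref{eq:tangent} to the two maps, with weights $1-\theta$ and $\theta$. Sum over $t$ and use \eqref{eq:KLstar}. Since $\bar w_t$ is a function of $(Z_{<t},w_{\le t})$, \eqref{eq:ci} gives
\begin{equation}\label{eq:one}
(1-\theta)\mathcal E\ge\mathcal C+\sigma^{-1}\E\ip\xi{\bar w-w}.
\end{equation}
Let $d^*=G((1-\theta)u^*(w^*)-u)$, where $u$ is the input of $\pi$. Then $\bar y-y=H(\bar w-w)-\sigma H\xi+d^*$, and convexity of $\psi$ gives
\begin{equation}\label{eq:two}
\E\psi(\bar y)\ge\E\psi(y)+\E\ip{H^Tg}{\bar w-w}-\sigma\E\ip g{H\xi}+\E\ip g{d^*}.
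\end{equation}
By \eqref{eq:ci} again, the terms containing $\bar w-w$ in \eqref{eq:one} and \eqref{eq:two} add up to $\sigma^{-1}\E\ip m{\bar w-w}$.

Property~1, applied to $\Qq$ and $\Qq^*$, and the triangle inequality for $W_2$ show that $\|\bar w-w\|_2$ is moderate. So is $\|d^*\|$, because $d^*=\bar y-y-H\bar w+Hw+\sigma H\xi$. Enlarge $\Lambda$ to bound both. Adding \eqref{eq:one} and \eqref{eq:two} and using \eqref{eq:target} now gives the stated inequality.

Finally, $d^*\in\cG_0$, and $\Pi_td^*$ is a function of $(Z_{<t},w_{<t})$. By \eqref{eq:ci}, its conditional expectations given $Z_{\le t}$ and given $Z_{<t}$ agree. Thus $\Pi_t\Delta_t=0$, and $d^*$ is admissible. \qed

\medskip\noindent{\it Proof of Property 4}

\smallskip
Let $\bar g_t=\E[g\mid Z_{\le t}]$, and let a prime denote evaluation at the twin $Z'_t$. Put
\[
e_0=\bar g_0,\quad D^*_0=\Delta_0,\qquad e_t=\tfrac12(\bar g_t-\bar g'_t),\quad D_t^*=\Delta_t-\Delta'_t\quad(t\ge1).
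\]
Given the past, exchanging $Z_t$ and $Z'_t$ together with their samples preserves the law. It changes the sign of $\hat e_t$, and hence of $D_t$. So the $D_t$ with $t\ge1$ are martingale increments, and
\begin{equation}\label{eq:pair}
\E\ip gd=\sum_t\E\ip{e_t}{D_t},\qquad\E\ip g{d^*}=\sum_t\E\ip{\bar g_t}{\Delta_t}=\sum_t\E\ip{e_t}{D^*_t}.
\end{equation}

Let $v=v_{M-1}$ and $W=(\E\Phi(v))^{1/q}$. Comparison with $D=0$ in \eqref{eq:greedy} gives $\lambda|D_t|_q^{q-1}\le|\hat e_t|_{q'}$, so $W$ is finite. Comparison with $D_t^*\in\cG_t$ gives
\[
\ip{\hat e_t}{D_t}+\lambda\big(\Phi(v_t)-\Phi(v_{t-1})\big)\le\ip{\hat e_t}{D^*_t}+\lambda\big(\Phi(v_{t-1}+[D^*_t]^2)-\Phi(v_{t-1})\big).
\]
For $t\ge1$ we have $[D_t^*]^2\le2[\Delta_t]^2+2[\Delta'_t]^2$. By convexity and exchangeability, we may replace $[D_t^*]^2$ by $4[\Delta_t]^2$ after taking expectations, and this is trivially allowed for $t=0$.

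Let $v^*=4\sum_t[\Delta_t]^2$. Increments of $x\mapsto x^{q/2}$ grow with the base point, and $v_{t-1}\le v$. Therefore
\begin{align*}
\sum_t\big(\Phi(v_{t-1}+4[\Delta_t]^2)-\Phi(v_{t-1})\big)&\le\Phi(v+v^*)-\Phi(v)\\
&\le\tfrac13\Phi(v)+(2q)^{q/2}\Phi(v^*).
\end{align*}
The last step uses $(x+z)^r\le\frac43x^r+(4r)^rz^r$, which follows from convexity with weights $1-1/(4r)$ and $1/(4r)$. By E, applied to each block, $(2q)^{q/2}\E\Phi(v^*)\le W_0^q$.

Next, $\|\hat e_t-e_t\|_2\le\Lambda/\sqrt S$, while $\|D_t\|\le W$ and $\|D^*_t\|\le4\Lambda\le W_0$. Replacing $\hat e_t$ by $e_t$ in the summed inequality thus costs at most
\[
M\Lambda\sqrt{p/S}\,(W+W_0)\le\frac\kappa{12}\big(2+(W/W_0)^q\big).
\]
With \eqref{eq:pair} and the value of $\lambda$, we obtain
\[
\E\ip gd+\frac\kappa4(W/W_0)^q\le\E\ip g{d^*}+\kappa .
\]
This proves the first claim. By E, $\|d\|\le qW$, so $\frac\kappa4(W/W_0)^q\le q\Lambda W+\Lambda^2+1$. If $W\ge W_0$, the right side is at most $2q\Lambda W$, and then $W/W_0\le(W/W_0)^{q-1}\le8q\Lambda W_0/\kappa$. In either case $\|d\|\le8q^2\Lambda W_0^2/\kappa=\Lambda'$. \qed

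\medskip\noindent{\it Proof of Property 5}

\smallskip
Take $\pi=\pi_k$, and set
\[
\kappa=\frac\eta{32},\qquad\sigma=\frac{\eta\delta}{128\gamma q\Lambda^2},\qquad\alpha=\frac{\eta}{32(\Lambda^2/\sigma^2+\gamma q\Lambda'^2)}.
\]
Ignore the abort rule for now. For either operation, let $\Pp'$ be the law of all its variables and let $y'$ be its output. Under $\Pp'$, the vectors $w_t$ and $\xi'_t=(X'_t-w_t)/\sigma$ are independent of each other and of the past, with laws $\mu_t$ and standard Gaussian. We construct a trial law $\Qq'$ and bound
\[
U=\KL(\Qq'\|\Pp')+\E_{\Qq'}\psi(y').
\]

For imitation, let $\Qq'$ draw $w_t$ from $\nu_t$ and keep all other conditional laws. Then $(w,Z)$ has law $\Qq$, the relative entropy is $\mathcal C$, and $y'=y+\sigma H(\xi'-\xi)$. By \eqref{eq:smooth} and $2\gamma q\sigma\le1$,
\[
U_{\rm im}\le\mathcal C+\E\psi(y)+3\sigma\Lambda^2 .
\]
Property~3 turns this into
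\begin{equation}\label{eq:Uim}
U_{\rm im}\le\mathcal E-\eta+\frac\Lambda\sigma\|m\|_2-\E\ip g{d^*}+4\sigma\Lambda^2 .
\end{equation}

For the shift, let $\Qq'$ draw $r_0$ from $\Qq$. At time $t$ it draws $w_t$ from $\nu_t$ and generates $a_t$ as prescribed. It then draws $(\xi_t,r_t)$ from $\Qq(\cdot\mid Z_{<t},w_t)$, sets $\xi'_t=\xi_t+a_t$, and generates $D_t$ as prescribed. Again $(w,Z)$ has law $\Qq$, and now $y'=y+\sigma Ha+\alpha d$. The vector $a_t$ is fixed before $\xi_t$ is drawn, so the chain rule gives
\[
\KL(\Qq'\|\Pp')=\KL(\Qq\|\Pp)+\E\ip\xi a+\tfrac12\E|a|^2 .
\]
We have $V(\pi)=\KL(\Qq\|\Pp)+\E\psi(y)$ by A. Also $|Ha|_q\le2\Lambda_0|a|$ and $8\gamma q\Lambda_0^2\sigma^2\le1$. Hence \eqref{eq:smooth} and \eqref{eq:m} give
\[
U_{\rm sh}\le V(\pi)+\E\ip ma+\E|a|^2+\alpha\E\ip gd+\gamma q\alpha^2\|d\|^2 .
\]
Since $a=-\hat m/2$ and $\hat m_t$ is conditionally unbiased,
\[
\E\ip ma+\E|a|^2=-\tfrac14\|m\|_2^2+\tfrac14\|\hat m-m\|_2^2 .
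\]
Here $\|\hat m-m\|_2^2\le\E|\xi+\sigma H^Tg|^2/S$, and the numerator is at most $n^2$ times a moderate number. Choose $S$, a power of $n$ times a moderate number, so that Property~4 applies and $\frac14\|\hat m-m\|_2^2\le\alpha\eta/32$. Then
\begin{equation}\label{eq:Ush}
U_{\rm sh}\le V(\pi)-\tfrac14\|m\|_2^2+\alpha\E\ip g{d^*}+\alpha\kappa+\gamma q\alpha^2\Lambda'^2+\alpha\eta/32 .
\end{equation}

Add $\alpha$ times \eqref{eq:Uim} to \eqref{eq:Ush}. The terms with $d^*$ cancel, and
\[
\frac{\alpha\Lambda}\sigma\|m\|_2-\tfrac14\|m\|_2^2\le\frac{\alpha^2\Lambda^2}{\sigma^2}.
\]
Keep the law of the initial coin unchanged. The resulting trial law for the mixture has
\begin{equation}\label{eq:Umix}
U=\frac{U_{\rm sh}+\alpha U_{\rm im}}{1+\alpha}\le\frac{V(\pi)+\alpha(\mathcal E-7\eta/8)}{1+\alpha}\le\bar V .
\end{equation}

It remains to account for the abort rule. Under $\Qq'$, every partial record from which rejection sampling starts has its $\Qq$-law. If $\rho$ is its acceptance probability, this law has density $e^{V(\pi)}\rho$ with respect to its $\Pp$-law. The expected number of trials is therefore $\E_\Qq[1/\rho]=e^{V(\pi)}$. There are at most $4S(M+1)$ conditional draws. With $N=\lceil4S(M+1)e^{\bar V}/\chi\rceil$, Markov's inequality bounds the $\Qq'$-probability of an abort by $\chi$.

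Let $F$ be the event of no abort, let $\chi\le1/2$, and let $\mathsf h$ be the binary entropy. Splitting the relative entropy over $F$ and its complement gives
\[
\KL(\Qq'\|\Pp')\ge\Qq'(F)\,\KL(\Qq'(\cdot\mid F)\|\Pp')-\mathsf h(\chi).
\]
On $F$ the policy $\pi_{k+1}$ agrees with the one just analyzed. Fact A, with trial law $\Qq'(\cdot\mid F)$, now gives
\[
V(\pi_{k+1})\le\frac{U+\mathsf h(\chi)}{1-\chi}\le U+2\chi\bar V+2\mathsf h(\chi).
\]
Choose $\chi$, with $1/\chi$ moderate, so that the last two terms total at most $\alpha\eta/16$. Together with \eqref{eq:Umix}, this proves the property. \qed

\medskip
We can now conclude. Since $\mathcal E\le\ln2\le\bar V$, Property~5 applies at every iteration. For $K=\lceil(2/\alpha)\ln(4\bar V/\eta)\rceil$ it gives $V(\pi_K)\le\mathcal E-\eta/2$. Thus, under $\Pp$,
\[
\E e^{-\psi(y)}\ge(1-\epsilon)e^{\eta/2}\ge1-\epsilon+\eta/4 .
\]
By \eqref{eq:gamma}, $\Pp\{\dist_q(y,\cY)\le\delta/2\}\ge1-\epsilon+3\eta/16$. Chebyshev's inequality gives $\Pp\{\sigma|H\xi|_\infty>\delta/2\}\le(2\sigma\Lambda/\delta)^2\le\eta/16$. So the real output is within $\delta$ of $\cY$ with probability at least $1-\epsilon+\eta/8$.

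It follows that, with probability at least $\eta/16$ over the seed $r_0$, the success probability given $r_0$ is at least $1-\epsilon+\eta/16$. Draw $\lceil(16/\eta)\ln(2/\beta)\rceil$ seeds. Estimate each success probability by simulation to within $\eta/32$, with overall confidence $1-\beta/2$ by Hoeffding's inequality. Return a seed whose estimate is at least $1-\epsilon+\eta/32$, if there is one. This proves (ii). It also proves (i), because the test is valid whether or not $u^*$ exists. Fixing $r_0$ makes $u_0$ deterministic.

Whether or not $u^*$ exists, a run of $\pi_{k+1}$ uses at most $N+1$ runs of $\pi_k$, and $N$ times polynomially many further operations. Both $K$ and $\ln N$ are moderate, so a run of $\pi_K$ costs at most $\exp(\tau^C)$. The test multiplies this by a moderate number times $\ln^2(2/\beta)$. \qed

\medskip\noindent{\it Proof of Corollary \ref{co:cascade}}

\smallskip
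(a) Let $s^2$ be the value of the affine compensation program. If $s=0$, its minimizer has $y=0$ and we are done. Otherwise Property~2, after scaling, gives $R^\circ\ge s/\Lambda_0$. Fact B and Markov's inequality give $R^\circ\le Cqs/\epsilon$. Cover this range by levels $R_j=(1+\delta)^js/\Lambda_0$, whose number is moderate. Apply Theorem~\ref{th:main} to $y/R_j$ and the unit ball for each $j$, dividing $\beta$ among the calls, and keep the smallest level at which a policy is returned. The first level above $R^\circ$ succeeds, and it is at most $(1+\delta)R^\circ$.

(b) Append $h$ to $u_0$ and to the output. Apply the theorem to the set $\{(y,h):h\in\mathcal H,\ |y_i|\le1+h_i\}$, scaled by $1/(1+\bar h)$. The returned value $\tilde h$ is deterministic and within $\delta'=\delta(1+\bar h)$ of $\mathcal H$ in the maximum norm. Let $\hat h$ be a nearest point of $\mathcal H$. On the success event, $|y_i|\le1+\tilde h_i+2\delta'\le1+\hat h_i+3\delta'$. \qed

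\section{Examples}\label{sec:examples}

The first example shows that no affine design has the guarantee of Corollary~\ref{co:cascade}(a). It is a control version of Kashin's representation \cite{LyV}: there is a $k\times2k$ matrix $U$ with $UU^T=I$ such that every $w$ equals $Uu$ for some $u$ with $\max_j|u_j|\le C|w|/\sqrt k$.

Let $w_1\in\mathbb R^k$ be standard Gaussian, and let $y=(u_1,\sqrt k(Uu_1-w_1))$, with scalar blocks. Thus $2k$ bounded actuators must cancel a measured disturbance. For fixed $\epsilon\le1/2$, $R^\circ$ is bounded independently of $k$.

Suppose that $u_1=\bar u+\Theta w_1$ achieves a level $R<\sqrt{k/32}$. Every output then has standard deviation at most $2R$, so $\|U\Theta-I\|_F\le2R$. If all rows of $\Theta$ were within $1/4$ of a subspace of dimension at most $k/2$, we would have
\[
\|U\Theta-I\|_F\ge\sqrt{k/2}-\sqrt{k/8}>2R .
\]
Hence we can select more than $k/2$ rows, each at distance above $1/4$ from the span of the previous ones. Conditioning on the corresponding inputs in turn gives $1/2\le\Pp\{|\zeta|\le4R\}^{k/2}$, with $\zeta$ standard Gaussian. So every affine policy needs a level of order at least $\sqrt{\ln k}$.

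The second example shows that independence without log-concavity is not enough. Take a graph and a positive integer $k$. Let the components $w_{1,j}$, one for each vertex, be independent Bernoulli variables whose parameter $\omega$ satisfies $(1-\omega)^k\ge1-\epsilon>(1-\omega)^{k+1}$. With $z=u_0$, require
\[
0\le z_j-w_{1,j}\le1\ \text{ for all vertices},\qquad0\le z_i+z_j\le1\ \text{ for all edges}.
\]
If the graph has a vertex cover of size $k$, the indicator of its complement is feasible.

Conversely, suppose that the constraints are met within $1/4$ with probability at least $1-\epsilon$. Then $\{j:z_j\ge3/4\}$ is an independent set, and success requires $w_{1,j}=0$ outside it. Its complement is therefore a vertex cover of size at most $k$. For these disturbances, the task in Theorem~\ref{th:main} is NP-hard already for $M=1$ and fixed $\epsilon$ and $\delta$.

\end{document}
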